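\documentclass[final,sort&compress,3p,times]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\intU}{\operatorname{int}U}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{A Moment Criterion for Tracking in Positive Cascades with a State-Dependent Input Delay and Input Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Positive systems such as the coagulation cascade receive a saturated input after a delay that is a power of one state. When this state decays, the delay can grow faster than time, and the plant then rereads old input in reverse. Delay compensation designs normally exclude this. We study what can be tracked when it is allowed, for smooth single-input triangular cascades whose delay has a negative derivative in the actuated state. A reference can be tracked to arbitrary accuracy only if its repeated readings of each input instant solve a moment problem for one probability measure. For references that satisfy transversality conditions, and that begin and end outside a reversal, this condition is also sufficient, given the model and an initial state on the reference. It then reduces to positive semidefiniteness of two explicit Hankel matrices. Hence a delay rate below one is not necessary for tracking. We prove that it is necessary if a periodic reference and all of its neighbors are to be trackable. The same analysis shows that a fast periodic input acts as undelayed state feedback. Such an input can destabilize the coagulation model. Under a long power law delay, it can also locally stabilize an unstable third-order negative feedback cascade without any measurement.
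\end{abstract}

\end{frontmatter}

\section{Introduction}
Positive systems \cite{farina,haddad} describe concentrations, populations, and other quantities that cannot change sign. Their inputs are bounded on both sides, and often act after a delay. Ghetmiri and Menezes \cite{gm} introduced the tracking problem for positive cascades whose input delay is a power law of a state. They proposed a controller that switches off above the reference, and observed in simulation that it tracks by pulse-width modulation. Their goal was an ultimate bound on the error. This leaves a prior question: for which references can any controller make the error small?

The answer is delicate when the delay $\tau$ has a rate above one. Predictor feedback for state-dependent input delays \cite{bk} operates under the feasibility condition $\dot\tau<1$, which is why its guarantees are regional. A recent global design secures this condition by assuming a positive transport speed \cite{li}. Recent optimal control theory for state-dependent state delays assumes the corresponding monotonicity \cite{jiang}. Large rates are contemplated in \cite{gm}, but a weight in the Lyapunov functional there is proportional to $1/(1-\varphi_2)$, where $\varphi_2$ bounds $|\dot\tau|$, and is positive only if $\varphi_2<1$.

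Once the rate exceeds one, the plant reads the same input value several times. For delays that are prescribed functions of time, the limits of trajectories that share control values were characterized by Rosenblueth, Vinter, Warga, and Zhu \cite{rv,wz,rwz}. With a state-dependent delay, the input also determines when, how fast, and in which direction it is read. We know of no earlier characterization in this setting.

This paper gives one for smooth single-input triangular cascades whose delay has a negative derivative in the actuated state. Its contributions are:
\begin{enumerate}[(1)]
\item a moment condition that is necessary for arbitrarily accurate tracking, with no restriction on the delay rate, and that is sufficient under the endpoint and transversality conditions of Assumption~\ref{as:ref} (Theorem~\ref{th:main});
\item a converse for the feasibility condition: it is not necessary for tracking, but together with strict saturation margins it describes exactly the interior of the set of trackable periodic references (Corollary~\ref{cor:interior} and Section~\ref{sec:example});
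\item a formula for the feedback that the delay creates from a fast open-loop input, with conditions for local stabilization and destabilization (Theorem~\ref{th:hidden}).
\end{enumerate}
The impossibility results apply whether or not the delay is known. The constructions use the model.

Several ingredients are classical. Harmonic averaging and pinning occur in the homogenization of ordinary differential equations \cite{piccinini,acj}. Stabilization by oscillation is the subject of vibrational control \cite{meerkov}, and a state-dependent phase generates feedback in bounded extremum seeking \cite{sk}, where that phase is computed from a measurement. We also use the Filippov--Wa\.zewski theorem \cite{aubin}, and Warga's method of combining chattering controls with a fixed point argument \cite{warga}.

Section~\ref{sec:motivation} explains how reversals arise in coagulation. Section~\ref{sec:theory} develops the criterion and its consequences, Section~\ref{sec:application} applies them, and Section~\ref{sec:conclusions} concludes. The main proof is in the Appendix.

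\section{Biomolecular Problem Motivation}\label{sec:motivation}
The coagulation model in \cite{gm}, based on \cite{menezes}, is
\begin{equation}\label{eq:coag}
\dot x_1=x_2-d_1x_1,\qquad \dot x_2=x_3-d_2x_2,\qquad \dot x_3=-d_3x_3+v(t-\tau),\qquad \tau=\gamma x_3^{-k},
\end{equation}
with positive parameters. Here $x_1$ is thrombin, $x_2$ is prothrombinase, and $x_3$ is the tissue factor complex. The input $v=g(u)$ is a logistic function of a dose $u\geq0$, so it lies between $v_{\min}=g(0)$ and $v_{\max}=\sup g$.

Thrombin can be lowered only by letting the cascade decay. Under zero input, $\dot\tau=kd_3\tau$, so the delay rate passes one as soon as $\tau>1/(kd_3)$. More generally, $t-\tau$ decreases exactly when the delivered input is below
\begin{equation}\label{eq:H}
H(x_3)=d_3x_3-\frac{x_3^{k+1}}{k\gamma}.
\end{equation}
This function is strictly concave and has a positive maximum $H_*$. Reversals are therefore possible whenever $v_{\min}<H_*$. The large basal input $g(0)$ in the simulations of \cite{gm} prevents them. An infusion that can be shut off allows them for all parameter values.

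\section{Theoretical Analysis}\label{sec:theory}

\subsection{Problem Formulation}
On an open set $\mathcal X\subseteq\mathbb R^n$, consider
\begin{equation}\label{eq:plant}
\begin{split}
\dot x_i&=x_{i+1}-d_ix_i+\mathcal H_i(x_1,\dots,x_i),\qquad i=1,\dots,n-1,\\
\dot x_n&=-d_nx_n+\mathcal F(x)+v(t-\tau(x)).
\end{split}
\end{equation}
We abbreviate this as $\dot x=f(x)+e_nv(\phi)$, where $e_n$ is the last unit vector and $\phi=t-\tau(x(t))$. A value of $\phi$ is called a \emph{level}.

\begin{assumption}\label{as:plant}
The functions $\mathcal H_i$, $\mathcal F$, and $\tau$ are smooth, with $\tau>0$ and $\partial\tau/\partial x_n<0$ on $\mathcal X$.
\end{assumption}

The triangular members of the class in \cite{gm} have this form, with $\mathcal X$ the open positive orthant and $\tau=\gamma x_n^{-k}$. We need no sign or stability condition on $f$. In particular, every controllable single-input linear plant is covered in companion coordinates.

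An \emph{input} is a piecewise continuous function $v:\mathbb R\to U=[v_{\min},v_{\max}]$, where $v_{\min}<v_{\max}$. Solutions are understood in the sense of Filippov: while $\phi$ is at a jump of $v$, the delivered input may be any value between the one-sided limits.

By triangularity, the map $Z:x\mapsto(x_1,\dot x_1,\dots,x_1^{(n-1)})$ is a diffeomorphism onto an open set, and $x_1^{(n)}$ is a smooth function of $x$ plus the delivered input. A \emph{reference} is a function $r\in C^n[0,T]$ with $(r,\dots,r^{(n-1)})\in Z(\mathcal X)$. It determines a unique state $x^r$ and a continuous \emph{demanded input} $w$ such that
\begin{equation}\label{eq:free}
x^r_1=r,\qquad \dot x^r=f(x^r)+e_nw.
\end{equation}
We write $\phi_r=t-\tau(x^r)$.

\begin{definition}
A reference is \emph{trackable} if it is the uniform limit of the first components of solutions of \eqref{eq:plant} that lie in a common compact subset of $\mathcal X$.
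\end{definition}

The inputs here are arbitrary, including the part that is in transit at $t=0$. A closed-loop trajectory is a solution for the input that it generates, so any obstruction to trackability also applies to feedback.

\subsection{Criterion Development}
Define
\[
a=-\frac{\partial\tau}{\partial x_n}>0,\qquad h=\frac{\nabla\tau\cdot f-1}{a},\qquad G=f+e_nh.
\]
Differentiating $\phi$ gives
\begin{equation}\label{eq:phidot}
\dot\phi=a(x)\big(v(\phi)-h(x)\big).
\end{equation}
We call $h$ the \emph{threshold}. For \eqref{eq:coag} it is $H(x_3)$. While $v-h$ has a strict sign, the level $s=\phi$ can serve as the independent variable:
\begin{equation}\label{eq:level}
\frac{dx}{ds}=\Phi(x,v)\triangleq\frac{f(x)+e_nv}{a(x)(v-h(x))}=\frac1{a(x)}\left(e_n+\frac{G(x)}{v-h(x)}\right).
\end{equation}
Conversely, along a solution of \eqref{eq:level}, $t=s+\tau(x)$ satisfies $dt/ds=1/(a(v-h))$. Such a solution is therefore an arc of a solution of \eqref{eq:plant}.

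The input enters \eqref{eq:level} only through $1/(v-h)$. This suggests that an input that oscillates rapidly with distribution $\mu$ delivers
\begin{equation}\label{eq:W}
W_\mu(h)=h+\left(\int\frac{d\mu(v)}{v-h}\right)^{-1}.
\end{equation}
Readings with different thresholds can thus extract different values from one stretch of input. Our criterion specifies which combinations are possible.

A \emph{pass} over the level $s$ is a time $t_j\in(0,T)$ with $\phi_r(t_j)=s$ and $\dot\phi_r(t_j)\neq0$. For passes $t_1,\dots,t_N$ over one level, put
\[
h_j=h(x^r(t_j)),\qquad w_j=w(t_j),\qquad \sigma_j=\operatorname{sgn}(w_j-h_j)=\operatorname{sgn}\dot\phi_r(t_j).
\]
A pass is \emph{forward} if $\sigma_j=1$ and \emph{backward} otherwise. Let $\alpha$ be the largest of $v_{\min}$ and the forward thresholds, and let $\beta$ be the smallest of $v_{\max}$ and the backward thresholds. The possibly empty interval $I=[\alpha,\beta]$ consists of the input values that oppose none of the passes.

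\begin{definition}
The passes are \emph{compatible} if there is a probability measure $\mu$ on $I$ such that, for every $j$,
\begin{equation}\label{eq:compat}
\int\frac{d\mu(v)}{|v-h_j|}\leq\frac1{|w_j-h_j|},\qquad\text{with equality if }h_j\notin I.
\end{equation}
\end{definition}

Equality means $W_\mu(h_j)=w_j$. Slack is allowed when $h_j$ is an endpoint of $I$, because that pass can be stalled by input values that occupy a negligible set of levels.

To make \eqref{eq:compat} explicit, let $\Pi(v)=\prod_i\sigma_i(v-h_i)$ and $\Pi_j(v)=\prod_{i\neq j}\sigma_i(v-h_i)$. When the thresholds are distinct, define
\begin{equation}\label{eq:moments}
c_l=\sigma_1\cdots\sigma_N\left(\delta_{lN}+\sum_{j=1}^N\frac{h_j^{\,l}}{(w_j-h_j)\prod_{i\neq j}(h_j-h_i)}\right),\qquad l=0,\dots,N,
\end{equation}
where $\delta_{lN}$ is the Kronecker symbol.

\begin{lemma}\label{lem:algebra}
\begin{enumerate}[(a)]
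\item For compatible passes, $\alpha<\beta$, every $w_j$ lies in $I$, and $w_i\leq w_j$ whenever $i$ is forward and $j$ is backward.
\item For compatible passes, if $\sigma_i=\sigma_j$ and $\sigma_i(h_i-h_j)>0$, then $|w_i-h_i|\leq|w_j-h_j|$.
\item Passes with distinct thresholds are compatible if and only if some finite positive measure $\nu$ on $I$ satisfies
\begin{equation}\label{eq:nu}
\int\Pi\,d\nu=1,\qquad\int\Pi_j\,d\nu=\frac1{|w_j-h_j|},\quad j=1,\dots,N.
\end{equation}
Its total mass is $c_0$. For $N=2m+1$, compatibility is equivalent to
\begin{equation}\label{eq:hankel}
\alpha<\beta,\qquad\big(c_{i+j+1}-\alpha c_{i+j}\big)_{i,j=0}^m\succeq0,\qquad\big(\beta c_{i+j}-c_{i+j+1}\big)_{i,j=0}^m\succeq0.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\bar\mu\in I$ be the mean of $\mu$. Jensen's inequality and \eqref{eq:compat} place $w_j$ between $h_j$ and $\bar\mu$. This gives the ordering, and gives $w_j\in I$ if $h_j\in I$. If $h_j\notin I$, then $|w_j-h_j|$ is the harmonic mean of $|v-h_j|$, so again $w_j\in I$. Finally, either $I=U$, or $I$ contains two distinct points $h_j$ and $w_j$.

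(b) Here $h_j\notin I$, and $|v-h_i|\leq|v-h_j|$ on $I$. Combine the equality in \eqref{eq:compat} for $j$ with the inequality for $i$.

(c) Given $\nu$, take $d\mu=\Pi\,d\nu$. Given $\mu$, the measure $d\mu/\Pi$ is finite by partial fractions. Any slack in \eqref{eq:compat} is removed by adding an atom at $h_j\in I$, where $\Pi_j>0$ and all the other polynomials vanish. The polynomials $\Pi,\Pi_1,\dots,\Pi_N$ form a basis in degree at most $N$. Lagrange interpolation shows that \eqref{eq:nu} is equivalent to $\int v^l\,d\nu=c_l$ for $0\leq l\leq N$. For $\alpha<\beta$, the matrix conditions in \eqref{eq:hankel} are the classical necessary and sufficient conditions for $c_0,\dots,c_{2m+1}$ to be the moments of a positive measure on $[\alpha,\beta]$ \cite[Ch.~III]{krein}.
\end{proof}

We also need an explicit family of measures with at most two atoms.

\begin{lemma}\label{lem:two}
Let $W(h)=\bar w-\varrho/(b-h)$ with $\varrho\geq0$. Let $\mu$ be the spectral measure, at the first unit vector, of
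\[
V=\begin{bmatrix}\bar w&\sqrt\varrho\\ \sqrt\varrho&b\end{bmatrix}.
\]
If $b-h$ and $W(h)-h$ have the same strict sign, then $v-h$ has that sign at both eigenvalues $v$ of $V$, and $W_\mu(h)=W(h)$. In particular, if $h_1<w_1\leq w_2<h_2$, then
\[
b=\frac{h_1+h_2}2,\qquad\bar w=\frac{w_1+w_2}2,\qquad\varrho=\frac{(h_2-h_1)(w_2-w_1)}4
\]
give a measure on $(h_1,h_2)$ with $W_\mu(h_j)=w_j$ for $j=1,2$. Its atoms and weights are continuous in the data when $w_1<w_2$.
\end{lemma}

\begin{proof}
The Schur complement of $b-h$ in $V-h$ is $W(h)-h$. Thus $V-h$ is definite, and the first diagonal entry of its inverse is $1/(W(h)-h)$. The special case follows by substitution. Continuity holds because the eigenvalues are simple for $\varrho>0$.
\end{proof}

\subsection{Tracking Analysis}
A zero of $\dot\phi_r$ is a \emph{turning point}, and its level is \emph{critical}. Two passes over one level \emph{tie} if their thresholds are equal. Near a pass, $h_j$ and $w_j$ are functions of the level $s$.

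\begin{assumption}\label{as:ref}
The reference is in $C^{n+1}[0,T]$, and:
\begin{enumerate}[(a)]
\item $\dot\phi_r(0)>0$, $\dot\phi_r(T)>0$, and $\phi_r(0)<\phi_r(t)<\phi_r(T)$ for $0<t<T$;
\item $\ddot\phi_r\neq0$ and $\dot w\neq0$ at each turning point, and distinct turning points have distinct levels;
\item there is no tie at a critical level, at most one pair ties at any other level, and $\frac d{ds}(h_i-h_j)\neq0$ at each tie.
\end{enumerate}
\end{assumption}

Part (a) says that the reference begins and ends outside a reversal. It makes the number of passes over each noncritical interior level odd. Parts (b) and (c) are transversality conditions. Nothing limits the size of the delay, its rate, or the number of overlapping reversals.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:plant} hold. If $r$ is trackable, then every finite family of passes over a common level is compatible. If $r$ satisfies Assumption~\ref{as:ref}, then the following are equivalent.
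\begin{enumerate}[(i)]
\item The reference is trackable.
\item At every noncritical level in $(\phi_r(0),\phi_r(T))$, the family of all passes is compatible.
\item At every such level without a tie, \eqref{eq:hankel} holds.
\item For each $\epsilon>0$, there is a piecewise Lipschitz input with values in a compact subset of $\intU$ whose solution from $x^r(0)$ is unique and satisfies $\|x(t)-x^r(t)\|\leq\epsilon$ on $[0,T]$.
\end{enumerate}
If also $w(T)\in\intU$, then the solution in (iv) can be chosen with $x(T)=x^r(T)$, reading only levels in $[\phi_r(0),\phi_r(T)]$.
\end{theorem}

\noindent\textit{Proof.} The proof occupies the Appendix.

\begin{remark}
For a logistic $g$, the dose $u=g^{-1}(v)$ in (iv) is positive and bounded. The last assertion also permits concatenation. Suppose that times $0=T_0<T_1<\cdots\to\infty$ split a reference into pieces that satisfy Assumption~\ref{as:ref} and (iii), with $w(T_i)\in\intU$. Then, for any positive continuous $\epsilon(t)$, one input gives $\|x(t)-x^r(t)\|\leq\epsilon(t)$ for all $t\geq0$.
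\end{remark}

We can now identify the role of the feasibility condition. Call a periodic reference trackable if it is trackable on every compact interval.

\begin{corollary}\label{cor:interior}
Under Assumption~\ref{as:plant}, the interior of the set of trackable $P$-periodic references, in the $C^n$ topology, consists exactly of those with
\[
v_{\min}<w(t)<v_{\max}\quad\text{and}\quad\frac d{dt}\tau(x^r(t))<1\qquad\text{for all }t.
\]
\end{corollary}

\begin{proof}
These conditions are open. When they hold, $x^r$ is a solution for $v=w\circ\phi_r^{-1}$.

Conversely, let $r$ be an interior point. Adding $\lambda(t-t_0)^n$, cut off near $t_0$ and repeated periodically, changes $w(t_0)$ by $n!\lambda$ and preserves $x^r(t_0)$. Trackable references have $w\in U$, as the start of the Appendix shows. Hence $w\in\intU$.

Suppose that $\dot\phi_r\leq0$ somewhere. The same perturbation makes it negative there. Now $\dot\phi_r$ is a function of $(r,\dots,r^{(n)})$ with derivative $a>0$ in the last argument. By Thom's jet transversality theorem \cite{gg}, a further small perturbation makes $r$ smooth and all zeros of $\dot\phi_r$ simple. Since $\phi_r(t+P)=\phi_r(t)+P$, there are a nondegenerate local maximum $t_c$ and a first later time $t'$ at the same level, and $t'-t_c\notin P\mathbb Z$. Raise $w(t')$ slightly, without changing $r$ near $t_c$, so that $\dot\phi_r(t')>0$ and $w(t')\neq w(t_c)$. The reference is still trackable.

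Levels just below $\phi_r(t_c)$ have two passes near $t_c$ and one near $t'$. By Theorem~\ref{th:main} and Lemma~\ref{lem:algebra}(a), the demand of the third lies between the thresholds of the first two. Both thresholds tend to $h(x^r(t_c))=w(t_c)$. Thus $w(t')=w(t_c)$, a contradiction.
\end{proof}

If a periodic reference is not trackable, shifting by periods gives a lower bound on the ultimate error. For each compact subset of $\mathcal X$ there is an $\epsilon>0$ such that every solution that eventually stays in that set has $\limsup_{t\to\infty}|x_1-r|\geq\epsilon$.

\subsection{Stability Analysis}
Since $h$ depends on the current state, \eqref{eq:W} is also a feedback law, and it acts without delay. Let $f(x^*)+e_nw^*=0$ with $w^*\in\intU$. Put $h^*=h(x^*)=w^*-1/a(x^*)$, and define
\[
A_\kappa=Df(x^*)-\kappa\,e_n\nabla h(x^*)^{T},\qquad
\bar\kappa=\begin{cases}\dfrac{(w^*-v_{\min})(v_{\max}-w^*)}{(v_{\min}-h^*)(v_{\max}-h^*)},&h^*<v_{\min},\\[2ex]\infty,&h^*\geq v_{\min}.\end{cases}
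\]

\begin{theorem}\label{th:hidden}
Let Assumption~\ref{as:plant} hold. Let $\kappa\in(0,\bar\kappa]$ be finite, with $A_\kappa$ nonsingular. There is a two-valued $1$-periodic input $\psi$ such that, for all small $p>0$, the input $v(s)=\psi(s/p)$ produces a $p$-periodic solution within $O(p)$ of $x^*$. This solution is locally exponentially stable if $A_\kappa$ is Hurwitz, and unstable if $A_\kappa$ has an eigenvalue with positive real part. The two values lie in $\intU$ if $\kappa<\bar\kappa$, and are $v_{\min}$ and $v_{\max}$ if $\kappa=\bar\kappa$. The same input has these properties for the delay $\tau+\tau_0$, for every constant $\tau_0\geq0$.
\end{theorem}

\begin{proof}
For $v\in U$ with $v>h^*$, let $Y=(w^*-h^*)/(v-h^*)$. A two-point distribution of $Y$ with values $Y_1<1<Y_2$ and mean one has variance $(1-Y_1)(Y_2-1)$. This takes every finite value in $(0,\bar\kappa]$, with input values as stated. Choose variance $\kappa$, and let $\psi$ be a square wave with the corresponding distribution $\mu$. By \eqref{eq:W},
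\[
W_\mu(h^*)=w^*,\qquad W_\mu'(h^*)=1-\int Y^2\,d\mu=-\kappa.
\]
Hence $\bar\Phi(x)=\int\Phi(x,v)\,d\mu(v)=\Phi(x,W_\mu(h(x)))$ vanishes at $x^*$. Since $a(x^*)(w^*-h^*)=1$, its Jacobian there is $A_\kappa$.

Near $x^*$, the period map of \eqref{eq:level} is a composition of two smooth flows. It has the form $x+p\Theta(x,p)$, where $\Theta$ is smooth and $\Theta(\cdot,0)=\bar\Phi$. The implicit function theorem gives a fixed point $x^*+O(p)$. Its multipliers are $1+pz+o(p)$, where $z$ ranges over the eigenvalues of $A_\kappa$. This proves the assertions with $s$ as the independent variable.

Because $t=s+\tau(x)$, the period in $t$ is also $p$. Nearby solutions are uniformly Lipschitz in both $s$ and $t$, so distances at equal levels and at equal times are comparable. Stability and instability therefore carry over. Adding $\tau_0$ only translates solutions in time.
\end{proof}

\section{Criterion and Controller Application}\label{sec:application}

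\subsection{Tracking Beyond the Feasibility Condition}\label{sec:example}
Consider \eqref{eq:coag} with $0\leq v_{\min}<H_*$. We construct a reference that satisfies Assumption~\ref{as:ref}, has a delay rate above one, and is trackable, although no input produces it exactly.

Fix $v_0\in\intU$ with $v_0<H_*$, and let $x^-<x^+$ be the roots of $H=v_0$. Then $v_0/d_3<x^-$. Under the constant input $v_0$, a large initial $x_3$ decreases through $x^+$ and $x^-$. The level rises, falls, and rises again. With $x_3(0)$ and $T$ large, Assumption~\ref{as:ref}(a) holds.

For small $\lambda>0$, form an auxiliary trajectory of \eqref{eq:free} with $w=v_0+\lambda(H-v_0)$. Since $w-H=(1-\lambda)(v_0-H)$, it also turns at $x^\pm$, with $\ddot\phi_r\neq0$ and $\dot w\neq0$. Its critical levels $s_-<s_+$ enclose three passes, of which the second is backward.

Near each of $s_\pm$, let $b(s)$ be the mean threshold of the two passes that meet there. Use narrow cutoffs to join these functions to the constant $v_0$ on the rest of $(s_-,s_+)$. Set
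\[
W_s(h)=v_0+\lambda\big(b(s)-v_0\big)-\lambda\frac{(h_2(s)-b(s))^2}{b(s)-h}.
\]
The auxiliary trajectory satisfies $w=W_s(H)$ on the backward pass and near both turning points. In a Morse coordinate at a turning point, $b$ and $(h_2-b)^2$ are smooth and even. They therefore extend smoothly in $s$ past $s_\pm$ \cite{whitney}. Cut off the terms in $\lambda$ just outside $[s_-,s_+]$. Keep the backward pass and the turning points, and continue the two forward passes by $w=W_s(H)$. Let $r$ be the resulting $x_1$, for any positive $x_1(0)$ and $x_2(0)$.

As $\lambda\to0$, this reference tends to the constant-input trajectory. For small $\lambda$, both $b-H$ and $w-H$ are therefore positive on the forward passes and negative on the backward pass. Lemma~\ref{lem:two} supplies one measure for all three passes. Its atoms are within $O(\sqrt\lambda)$ of $v_0$ and $b$, so they lie in $U$, and the passes are compatible.

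Since $x_3$ decreases throughout, concavity of $H$ gives $dh_1/ds>0>dh_3/ds$. There is exactly one tie, at a noncritical level, so Assumption~\ref{as:ref} holds. By Theorem~\ref{th:main}, $r$ is trackable. Yet $w_1<w_2$ at every level in $(s_-,s_+)$, so no single function $v$ meets both demands exactly.

\subsection{On--Off Dosing}
Take $v_{\min}=0$ in \eqref{eq:coag} and a setpoint with $w^*=d_3x_3^*\in\intU$. Let $q=kd_3\tau(x^*)$. Then
\[
h^*=w^*\left(1-\frac1q\right),\qquad H'(x_3^*)=d_3\left(1-\frac{k+1}q\right).
\]
If $q>1$, the threshold is positive near $x^*$. By \eqref{eq:phidot}, a solution that stays there cannot cross any interval of zero input. Accurate regulation is then incompatible with switching off.

If $q<1$, fast on--off dosing corresponds to $\kappa=\bar\kappa$ in Theorem~\ref{th:hidden}. The eigenvalues of $A_{\bar\kappa}$ are $-d_1$, $-d_2$, and $-d_3-\bar\kappa H'(x_3^*)$. The last is positive exactly when
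\[
\frac{v_{\max}}{w^*}>1+\frac{1-q}{kq}.
\]
Thus strong, fast, open-loop pulses destabilize the setpoint, although the delay-free plant is linear and stable.

\subsection{Comparison with a Constant Delay}
Thrombin also acts as an anticoagulant. To represent such an effect, add a term $\mathcal F(x_1)\geq0$ to the last equation of \eqref{eq:coag}, with $\mathcal F'(x_1^*)=-K$ at a setpoint where $w^*\in\intU$. Suppose that
\[
K>(d_1+d_2)(d_1+d_3)(d_2+d_3),
\]
so that $Df(x^*)$ is unstable. With a constant delay, the input cancels from the difference of two solutions. No open-loop input can then produce a stable solution that remains sufficiently close to $x^*$.

With the power law delay, $A_\kappa$ has the characteristic polynomial
\[
(z+d_1)(z+d_2)(z+D)+(1+\kappa)K,\qquad D=d_3+\kappa\left(d_3-\frac{k+1}{k\tau(x^*)}\right).
\]
For $D>0$, it is Hurwitz exactly when $(1+\kappa)K<(d_1+d_2)(d_1+D)(d_2+D)$. Now suppose that
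\[
k\tau(x^*)>\max\left\{\frac{k+1}{d_3},\ \frac{x_3^*}{w^*-v_{\min}}\right\}.
\]
Then $\bar\kappa=\infty$ and $D$ grows linearly in $\kappa$, so $A_\kappa$ is Hurwitz for large $\kappa$. By Theorem~\ref{th:hidden}, a periodic two-valued dose creates a locally exponentially stable solution arbitrarily close to $x^*$. This holds however large $K$ is, and it uses no measurement.

\section{Conclusions}\label{sec:conclusions}
A state-dependent delay reads a fast input through the Stieltjes transform of its distribution. The values of this transform at the thresholds decide trackability under Assumptions~\ref{as:plant} and~\ref{as:ref}, and its derivative gives an undelayed feedback gain. A delay rate above one is compatible with arbitrarily accurate tracking, but for periodic references this property never survives all small perturbations. Our constructions use the model and unrestricted switching speed, and the stabilization result is local. Sufficiency for degenerate references, such as those that dwell at one level, remains open.

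\section*{Appendix}
\noindent\textbf{Proof of Theorem~\ref{th:main}.} Lemma~\ref{lem:algebra} gives (ii)$\Rightarrow$(iii), and (iv)$\Rightarrow$(i) is immediate. We prove the first assertion of the theorem, which includes (i)$\Rightarrow$(ii), and then (iii)$\Rightarrow$(iv).

\subsection*{Necessity}
Let $x^l$ be solutions in a common compact set with $x^l_1\to r$. Denote their inputs by $v_l$, their levels by $\phi_l$, and their delivered inputs by $\omega_l(t)$. The solutions are uniformly Lipschitz. Every uniform limit point satisfies the first $n-1$ equations of \eqref{eq:plant} with $x_1=r$, and so equals $x^r$. Thus $x^l\to x^r$ uniformly. The last equation shows that $\omega_l\to w$ weakly, so $w\in U$.

Fix passes $t_1,\dots,t_N$ over a level $s_0$, and let $a_j=a(x^r(t_j))$. Choose $\eta_l\to0$, $\eta_l>0$, with $\|x^l-x^r\|_\infty=o(\eta_l)$, and set $J_l=(s_0-\eta_l,s_0+\eta_l)$. For large $l$, let $T_{jl}$ be the interval around $t_j$ that $\phi_r$ maps monotonically onto $[s_0-2\eta_l,s_0+2\eta_l]$. During $T_{jl}$, the function $\phi_l$ crosses $J_l$ in the direction $\sigma_j$, although perhaps not monotonically. The set $E_{jl}=\{t\in T_{jl}:\phi_l(t)\in J_l\}$ satisfies
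\begin{equation}\label{eq:time}
\frac{|E_{jl}|}{|J_l|}\to\frac1{|\dot\phi_r(t_j)|}=\frac1{a_j|w_j-h_j|}.
\end{equation}

Let pass $j$ be forward. If $v_l(s)<\min_{T_{jl}}h(x^l)$ at a continuity point $s\in J_l$, then during $T_{jl}$ we have $\dot\phi_l<0$ whenever $\phi_l$ is near $s$. This would prevent the crossing. Hence $v_l\geq h_j-o(1)$ uniformly at the continuity points in $J_l$. The same bound holds for the one-sided limits at jumps, and for the values between them. Backward passes give the opposite inequalities. Thus $I$ is nonempty, and all these values lie within $o(1)$ of $I$.

Let $\mu_l$ be the distribution of $v_l$ under normalized Lebesgue measure on $J_l$. Along a subsequence, $\mu_l$ converges weakly to a probability measure $\mu$ on $I$. For continuous $\chi$ on $U$, the change of variables $s=\phi_l(t)$ gives
\[
\int\chi\,d\mu_l=\frac{\sigma_j}{|J_l|}\int_{E_{jl}}\chi(\omega_l)\dot\phi_l\,dt
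=\frac{a_j}{|J_l|}\int_{E_{jl}}\chi(\omega_l)\,\sigma_j(\omega_l-h_j)\,dt+o(1).
\]
The first equality uses that $\dot\phi_l=0$ almost everywhere while $\phi_l$ is at a jump. The second uses \eqref{eq:phidot}.

Take $\chi(v)=1/\max\{|v-h_j|,\delta\}$ with $\delta>0$. The last integrand is at most one, so \eqref{eq:time} gives $\int\chi\,d\mu\leq1/|w_j-h_j|$. Letting $\delta\downarrow0$ proves the inequality in \eqref{eq:compat}. If $h_j\notin I$, take $\delta<\operatorname{dist}(h_j,I)$ instead. For large $l$ the integrand equals one, which proves equality. The same $\mu$ serves every pass.

\subsection*{Sufficiency: preliminaries}
Suppose that Assumption~\ref{as:ref} and (iii) hold. We build all the passes together, as functions of the level, and join them at the turning points.

By Lemma~\ref{lem:algebra} and continuity, the relations $w_j\in I$ and $w_i\leq w_j$, for $i$ forward and $j$ backward, hold at all noncritical levels. They also hold in one-sided limits at critical levels and at the two end levels. We record two consequences.

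First, consider a compact interval $J$ of levels over which the reference consists of a fixed number of arcs with $\dot\phi_r\neq0$. We allow $J$ to end at a critical level, on the side where the two turning arcs are absent. Then
\begin{equation}\label{eq:bounded}
\alpha<\beta\ \text{ on }J,\qquad\text{and }c_0\text{ is bounded on }J\text{ outside its finitely many ties}.
\end{equation}
The first claim follows as in Lemma~\ref{lem:algebra}(a). For the second, only ties need attention. Tied passes $i,j$ have the same direction, since a forward and a backward pass satisfy $h_i<w_i\leq w_j<h_j$. The difference $h_i-h_j$ changes sign at the tie. Applying Lemma~\ref{lem:algebra}(b) on both sides gives $w_i=w_j$ there. The two singular terms of $c_0$ in \eqref{eq:moments} therefore combine into a $C^1$ function that vanishes at the tie, divided by $h_i-h_j$. This quotient is bounded by Assumption~\ref{as:ref}(c).

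Second, let $t_c$ be a turning point, with level $s_c$, state $x_c$, and $h_c=h(x_c)=w(t_c)$. Since $w\in U$ and $\dot w(t_c)\neq0$, we have $h_c\in\intU$. On the side of $s_c$ where the turning arcs are present, $I$ shrinks to $\{h_c\}$. Hence every other pass over $s_c$ has
\begin{equation}\label{eq:others}
w_j=h_c,\qquad\text{and so}\qquad\sigma_j(h_c-h_j)>0.
\end{equation}

We say that an input \emph{carries} arcs $z_j(s)$ with directions $\sigma_j$ if it is piecewise Lipschitz with values in a compact subset of $\intU$, each arc solves \eqref{eq:level}, and $\sigma_j(v-h(z_j))$ has a positive lower bound.

\subsection*{Sufficiency: between turning points}
The field $\Phi$ can be singular at the endpoints of $I$, where \eqref{eq:compat} may have slack. A second change of variable removes both difficulties.

\begin{lemma}\label{lem:carry}
Let $\mathbf y(s)=(y_1(s),\dots,y_N(s))$ describe arcs of the delay-free equation \eqref{eq:free} that cross a compact level interval $J$ with $\dot\phi\neq0$. Suppose that $\alpha<\beta$ on $J$, and that outside finitely many levels the arcs are compatible, have distinct thresholds, and have bounded $c_0$. Then there are $C,\delta_0>0$ with the following property. Take any compact subinterval of $J$, initial states within $\delta\in[0,\delta_0]$ of $\mathbf y$ at either of its endpoints, and any $\eta>0$. Some input carries arcs from these states across the subinterval, with the directions of $\mathbf y$ and within $C\delta+\eta$ of $\mathbf y$.
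\end{lemma}

\begin{proof}
We start at the lower endpoint. For the upper one, reverse the variable $\varsigma$ below. For $\mathbf z=(z_1,\dots,z_N)$ near $\mathbf y(J)$, form $\alpha,\beta,\Pi,\Pi_j$ from the thresholds $h(z_j)$ and the fixed signs $\sigma_j$. Consider the system
\begin{equation}\label{eq:regular}
\frac{ds}{d\varsigma}=\Pi(v),\qquad
\frac{dz_j}{d\varsigma}=\frac{e_n\Pi(v)+\sigma_jG(z_j)\Pi_j(v)}{a(z_j)},\qquad
v=\alpha+\theta(\beta-\alpha),
\end{equation}
with control $\theta\in[0,1]$. On a fixed neighborhood of $\mathbf y(J)$, its right side is bounded and Lipschitz, uniformly in $\theta$, and $\beta-\alpha$ has a positive lower bound.

Reparametrize $(s,\mathbf y(s))$ by $d\varsigma=c_0(s)\,ds$. This change is bi-Lipschitz: $c_0$ is bounded above by hypothesis, and bounded away from zero because $\int\Pi\,d\nu=1$. By \eqref{eq:level} and \eqref{eq:nu}, the new velocity is the average of the right side of \eqref{eq:regular} over $v\in I$, under the probability measure $\nu/c_0$. The curve thus solves the convexification of \eqref{eq:regular}.

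The Filippov--Wa\.zewski theorem \cite{aubin} states that, for a Lipschitz system with a compact control set, every convexified solution on a compact interval is a uniform limit of ordinary solutions with the same initial point. By approximation in $L^1$, the controls can be taken piecewise constant with values in $(0,1)$. By Gronwall's inequality, moving the initial states by $\delta$ adds an error $O(\delta)$, with a constant that depends only on the data on $J$.

For such a control, all factors of $\Pi$ have positive lower bounds. We can therefore return to the variable $s$, and \eqref{eq:regular} becomes $N$ copies of \eqref{eq:level}, carried by one input. Stop when $s$ reaches the far endpoint. If it falls short, continue with $\theta=1/2$ until it arrives. This takes a time proportional to the error. Since $\mathbf y$ is Lipschitz, the stated bound at equal levels follows.
\end{proof}

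\subsection*{Sufficiency: at a turning point}
Two approximate passes have to be joined exactly in order to form one solution.

\begin{lemma}\label{lem:turn}
For each turning point and each $\eta>0$, there are a level $s_*$ crossed by the two turning arcs, with $0<|s_*-s_c|<\eta$, and a number $\delta_*>0$, with the following property. Every pair of states within $\delta_*$ of the states of those arcs at $s_*$ is joined by a solution of \eqref{eq:plant} that leaves level $s_*$, turns at level $s_c$, and returns to $s_*$. This solution stays within $\eta$ of $x_c$. Its input stays within $\eta$ of $h_c$, equals $h_c$ near $s_c$, and carries the two arcs elsewhere.
\end{lemma}

\begin{proof}
Suppose that $\phi_r$ has a maximum at $t_c$. The forward arc comes first, so the ordering of the demands and Assumption~\ref{as:ref}(b) give $\dot w(t_c)>0$. Also $\ddot\phi_r=a\,(\dot w-\frac d{dt}h(x^r))<0$ at $t_c$. Choose $\Lambda$ and a short compact interval $T_c$ around $t_c$ on which
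\begin{equation}\label{eq:rates}
0<\dot w<\Lambda<\tfrac d{dt}h(x^r).
\end{equation}
Shrink $T_c$ so that $\|x^r-x_c\|<\eta$, $|h(x^r)-h_c|<\eta$, and $h(x^r)\in\intU$ on it. Choose levels $s_c-\eta<s_*<s_\circ<s_c$ that both arcs cross in the interior of $T_c$. Index the forward arc by $1$ and the backward arc by $2$.

\emph{Step 1: an approximate turn.} For small $\iota>0$, let
\[
\tilde w(t)=\begin{cases}w(t+\iota),&t<t_c-\iota,\\h_c,&|t-t_c|\leq\iota,\\w(t-\iota),&t>t_c+\iota.\end{cases}
\]
Solve $\dot{\tilde x}=f(\tilde x)+e_n\tilde w$ with $\tilde x(t_c)=x_c$. As $\iota\to0$, $(\tilde x,\tilde w)\to(x^r,w)$ uniformly on $T_c$. By \eqref{eq:rates}, $\tilde w-h(\tilde x)$ is strictly decreasing for small $\iota$, and it vanishes at $t_c$. The level of $\tilde x$ thus has a single maximum, equal to $s_c$.

At levels sufficiently close to $s_c$, both arcs of $\tilde x$ demand $h_c$, so they form a true solution for that constant input. At the remaining levels down to $s_\circ$, monotonicity of $\tilde w$ gives $h_1<\tilde w_1\leq\tilde w_2<h_2$. Lemma~\ref{lem:two} makes these two arcs compatible, and Lemma~\ref{lem:carry} applies downward from their exact states. We obtain a true turn whose pair $\xi$ of endpoint states at level $s_\circ$ is as close to the reference pair as we wish.

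\emph{Step 2: exact endpoints.} Let $\xi$ and $\zeta$ range over the closed balls of radius $2\delta_*$ around the reference pairs at $s_\circ$ and $s_*$. For $j=1,2$, add to $r$ the polynomial of degree at most $2n-1$ that makes its derivatives of orders $0,\dots,n-1$ equal to $Z(\xi_j)$ at time $s_\circ+\tau(\xi_j)$, and to $Z(\zeta_j)$ at time $s_*+\tau(\zeta_j)$. This gives delay-free arcs from $\xi_j$ to $\zeta_j$. Their states and demands are continuous in $(\xi,\zeta)$, and agree with the reference at the centers of the balls. For small $\delta_*$, they can be written as $y_j(s)$ on $[s_*,s_\circ]$, and they satisfy
\[
v_{\min}<h_1<w_1<w_2<h_2<v_{\max}.
\]
Lemma~\ref{lem:two} provides atoms and weights that are continuous in $(s,\xi,\zeta)$. By compactness, the atoms are uniformly separated from $h_1$ and $h_2$.

Divide $[s_*,s_\circ]$ into $M$ equal cells. On each cell, apply in succession the two atoms belonging to its left endpoint, for the fractions given by their weights. Call this input $v_M$. By \eqref{eq:level} and uniform continuity, the indefinite integrals of $\Phi(y_j,v_M)-dy_j/ds$ tend to zero uniformly in $(s,\xi,\zeta)$. By Gronwall's inequality, for large $M$ the input $v_M$ carries two arcs from $\xi$, and these converge to $y_1,y_2$ uniformly in the same variables.

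Fix $\xi$ from Step 1, and let $E(\zeta)$ be the pair of states reached at $s_*$. The input $v_M$ is continuous in $\zeta$ in the $L^1$ norm, so $E$ is continuous. For large $M$, $\|E(\zeta)-\zeta\|\leq\delta_*$ on the whole ball. If $\zeta^*$ is within $\delta_*$ of the center, then $\zeta\mapsto\zeta^*+\zeta-E(\zeta)$ maps the ball into itself. Brouwer's theorem gives a $\zeta$ with $E(\zeta)=\zeta^*$. Together with Step 1, this is the required solution. Its input lies between the two thresholds, so the bounds by $\eta$ follow from the choice of $T_c$.

At a minimum the backward arc comes first, and \eqref{eq:rates} becomes $\frac d{dt}h(x^r)<\Lambda<\dot w<0$. The function $\tilde w$ is now nonincreasing, so the forward demand is again at most the backward demand. The same proof applies with $s_c<s_\circ<s_*$.
\end{proof}

\subsection*{Sufficiency: assembling the input}
We define the input in order of increasing level. The error of an arc is its distance from the corresponding reference arc at the same level. For a turn from Lemma~\ref{lem:turn}, it is the distance from $x_c$.

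\emph{Claim.} Let $s'<s''$ be noncritical levels with at most one critical level between them. For every $\epsilon>0$ there is a $\delta>0$ such that any states at $s'$ with error at most $\delta$ can be continued to $s''$ by one input, with error at most $\epsilon$ and with any two turning arcs joined exactly.

If there is no critical level, this is Lemma~\ref{lem:carry} with \eqref{eq:bounded}. Otherwise, let $s_c$ be that level, and call the other arcs over $s_c$ the \emph{through arcs}. By \eqref{eq:others}, there is an $\eta_0>0$ such that, for $|v-h_c|\leq\eta_0$ and $x$ within $\eta_0$ of the state of a through arc at $s_c$,
\begin{equation}\label{eq:uniform}
\sigma_j(v-h(x))\text{ has a positive lower bound, and }\Phi\text{ is bounded and Lipschitz.}
\end{equation}
By the case already treated, we may first move $s'$ and $s''$ toward $s_c$. We arrange that, on $[s',s'']$, the reference through arcs stay within $\eta_0/2$ of their states at $s_c$, and the thresholds of the turning arcs stay within $\eta_0/2$ of $h_c$. Take $\eta>0$ small, and obtain $s_*,\delta_*$ from Lemma~\ref{lem:turn}. The implied constants below do not depend on $\eta$.

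\emph{At a maximum}, two arcs end. For small $\delta$, Lemma~\ref{lem:carry} brings all arcs to $s_*$ with error at most $\min\{\delta_*,\eta\}$. Use Lemma~\ref{lem:turn} to join the two turning arcs, and keep $v=h_c$ on $[s_c,s_c+\eta]$. By \eqref{eq:uniform}, the through arcs reach $s_c+\eta$ with error $O(\eta)$. Lemma~\ref{lem:carry}, with $J=[s_c,s'']$, takes them on to $s''$ with error $O(\eta)$.

\emph{At a minimum}, two arcs begin. Take $\delta\leq\eta$. Lemma~\ref{lem:carry}, with $J=[s',s_c]$, brings the through arcs to $s_c-\eta$ with error $O(\eta)$. Put $v=h_c$ on $[s_c-\eta,s_c]$. On $[s_c,s_*]$, use the turn from Lemma~\ref{lem:turn} whose endpoints are exactly the reference states. By \eqref{eq:uniform}, the through arcs reach $s_*$ with error $O(\eta)$.

On $[s_*,s'']$, use the input that Lemma~\ref{lem:carry} provides when \emph{all} arcs start exactly on the reference, with tolerance $\eta$. The two new arcs do start there, so their error is at most $\eta$. The input lies between their thresholds, and hence within $\eta_0$ of $h_c$. By \eqref{eq:uniform} and Gronwall's inequality, the actual through arcs stay within $O(\eta)$ of the copies that started on the reference. Taking $\eta$ small proves the claim.

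There are finitely many critical levels. Split $[\phi_r(0),\phi_r(T)]$ into intervals as in the claim, choose their tolerances from last to first, and start from $x^r(0)$. The resulting arcs are joined in the same order as those of the reference. With $t=s+\tau(x)$, they form one solution of \eqref{eq:plant}.

Each point of this solution is close in level and state to a point of the reference, and hence also close in time. Since $x^r$ is Lipschitz, the error at equal times is arbitrarily small. The final time is close to $T$. We extend the input by constants at both ends, and continue the solution to $T$ if needed. The solution is unique because the input is piecewise Lipschitz, and at every jump that it meets, both one-sided values give $\dot\phi$ the same strict sign. This proves (iv).

Finally, suppose that $w(T)\in\intU$. Choose a level $s'<\phi_r(T)$ above all critical levels, beyond which $w\in\intU$. Stop the construction at $s'$ with a sufficiently small error. The polynomial interpolation in Lemma~\ref{lem:turn} gives a nearby delay-free arc from the state reached to $x^r(T)$ at time $T$. Its level $\hat\phi$ has a positive derivative, and its demand $\hat w$ lies in $\intU$. The input $v=\hat w\circ\hat\phi^{-1}$ realizes this last arc exactly. \qed

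\end{document}
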